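# Optimal Causal Discovery under Small Edge-Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Korchemna and Szeider (IJCAI 2024) showed that small edge-cuts make causal discovery fixed-parameter tractable. If any two variables of a given super-structure can be separated by $k$ edges, their algorithm finds the skeleton in time $(2B)^{2k^2}\mathcal{O}(nk)$, where $B$ is the domain size. It rests on a bound of $2k^2$ on the size of d-separating sets.

We determine the optimal form of both results. We give (i) the exact bound $k(k-1)$ for d-separating sets, with a converse that settles the question left open in that work, (ii) an unconditional lower bound of $B^{(k-1)^2}$ oracle queries, and (iii) an algorithm that recovers the whole Markov equivalence class in time $B^{(k-1)^2}n^{\mathcal{O}(1)}$.

## 1 Introduction

Constraint-based algorithms, such as the PC algorithm [Spirtes *et al.*, 2000], reconstruct a hidden causal graph from conditional independence tests. Tests with large conditioning sets are expensive. The *fine-grained oracle model* of Ganian *et al.* [2024] accounts for this by letting each query examine only one assignment of the conditioning set. Over a domain of size $B$, a test that conditions on $j$ variables takes up to $B^j$ queries.

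Ganian *et al.* identified edge-cuts as a source of tractability in this model. If every pair of vertices of the skeleton has an edge-cut of size at most $k$, then every non-adjacent pair has a d-separating set of size at most $2k^2$ (their Theorem 3). If the same condition holds in a known supergraph of the skeleton, called a *super-structure*, then their algorithm PC$_{\text{cut}}$ finds the skeleton in time $(2B)^{2k^2}\mathcal{O}(nk)$ (their Theorem 16). This leaves three questions.

**Q1** *What is the precise relationship between edge-cuts and d-separating sets?* In particular, Ganian *et al.* ask whether many edge-disjoint paths force a large d-separating set in some orientation.

**Q2** *How many queries are unavoidable on super-structures with small edge-cuts?* An answer must also cover algorithms that infer the absence of an edge indirectly.

**Q3** *Can an algorithm attain this limit?* Searching through the subsets of a cut with $\Theta(k^2)$ edges already loses a factor of $2^{\Theta(k^2)}$.

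### 1.1 Results

Our main result combines Theorems 10 and 14.

**Main Theorem.** *Let $k\ge 3$ and $B\ge 2$. Given an $n$-variable super-structure in which every pair has an edge-cut of size at most $k$, the Markov equivalence class of the hidden causal graph can be computed in time $B^{(k-1)^2}n^{\mathcal{O}(1)}$. Every deterministic algorithm needs $B^{(k-1)^2}$ queries in the worst case, even to find the skeleton.*

**Addressing Q1:** We replace $2k^2$ by $k(k-1)$, which is attained for every $k\ge2$ (Theorem 3). The cut condition is needed only for pairs that are not *twins*, that is, pairs with different closed neighborhoods. Conversely, $k$ edge-disjoint paths between such a pair yield an acyclic orientation in which some pair needs more than $(\sqrt{2k}-1)/2$ variables to be d-separated (Theorem 6). Twins must be excluded (Observation 7), and the square root is the correct order (Lemma 8). These results appear in Section 3.

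**Addressing Q2:** Section 4 proves the lower bound of the Main Theorem, which holds even if individual assignments are queried adaptively (Theorem 10). It also shows that large conditioning sets are needed on *every* super-structure with many edge-disjoint paths between two vertices at distance at most two (Corollary 11).

**Addressing Q3:** Section 5 first gives a simple algorithm with $(2B+1)^{(k-1)^2}\mathcal{O}(nk)$ queries (Theorem 12), which improves the bound for PC$_{\text{cut}}$ while remaining linear in $n$. We then remove the search over cuts and obtain $\mathcal{O}(B^{(k-1)^2}n^4)$ queries (Theorem 14). For binary variables, the dependence on $k$ drops from $2^{4k^2}$ to the optimal $2^{(k-1)^2}$.

### 1.2 Related Work

To our knowledge, the bounds of Ganian *et al.* [2024] are the best previous ones in terms of edge-cuts. The idea of using a cut that avoids one of the two variables is theirs, and our Lemma 1 sharpens their Lemma 2. Talvitie and Parviainen [2020] bound conditioning sets by the treewidth of the moral graph, which can be unbounded even when the skeleton is a star. For undirected Markov networks, Korhonen *et al.* [2024] showed that the required size of conditioning sets is the maximum pairwise vertex-connectivity.

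Another line of work minimizes the number of tests. Shiragur *et al.* [2024] grow a set that is closed under ancestors by discarding descendants of colliders. Franquesa Monés *et al.* [2026] extend this to learn the equivalence class with $n^{\mathcal{O}(s)}$ tests, where $s$ is the size of a largest undirected clique of the essential graph. These algorithms condition on the entire set built so far, so a single test can take $B^{\Omega(n)}$ queries. Our main algorithm follows their strategy, and Lemma 13 is a variant of their descendant-closure lemmas. We replace the large conditioning sets by minimum d-separating sets of an auxiliary graph. Computing such sets in a partially learned network goes back at least to Acid and de Campos [2001]. The new point is that polynomially many sets of size at most $(k-1)^2$, together with some sets of size at most $k$, always suffice.

Lemma 2 uses cut uncrossing in the style of Gomory and Hu [1961]. Lemma 4 adapts the counting argument showing that acyclic flows in simple graphs are sparse [Karger and Levine, 1998]. The rerouting in Lemma 9 is familiar from work on low-order independencies [Wienöbst and Liśkiewicz, 2020; Kocaoglu, 2023].

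## 2 Preliminaries

Graphs are finite and simple, and $[i]=\{1,\dots,i\}$. In an undirected graph $\mathcal{G}$, the open and closed neighborhoods of $X$ are $N(X)$ and $N[X]$. Distinct vertices $X,Y$ are *twins* if $N[X]=N[Y]$, so twins are always adjacent.

An edge *leaves* a vertex set $\mathcal{A}$ if it has exactly one end in $\mathcal{A}$, and $d(\mathcal{A})$ counts these edges. Let $\lambda(X,Y)$ be the minimum of $d(\mathcal{A})$ over sets containing $X$ but not $Y$. By Menger's theorem, this is the maximum number of edge-disjoint $X$–$Y$ paths. We write

- $\lambda(\mathcal{G})$ for the maximum of $\lambda(X,Y)$ over all pairs,
- $\lambda^*(\mathcal{G})$ for the maximum over pairs that are not twins, and
- $\lambda_2(\mathcal{G})$ for the maximum over pairs at distance at most two.

The parameter of Ganian *et al.* is $\lambda(\mathcal{G})$, and the other two never exceed it.

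A *causal graph* is a directed acyclic graph $\mathcal{D}$. Its *skeleton* $\underline{\mathcal{D}}$ is the underlying undirected graph, and $\mathrm{pa}(Y)$ is the set of parents of $Y$. Every vertex is its own ancestor and descendant. A set is *ancestral* if it contains all ancestors of its members, and $\mathrm{An}(X,Y)$ is the smallest ancestral set containing $X$ and $Y$. A *v-structure* with *center* $Z$ and *ends* $X,Y$ is a configuration $X\to Z\leftarrow Y$ with $X,Y$ non-adjacent. The *moral graph* arises from the skeleton by joining any two vertices with a common child. We denote the moral graph of the induced subgraph $\mathcal{D}[\mathrm{An}(X,Y)]$ by $\mathcal{M}_{XY}$.

**d-Separation.** A walk may repeat vertices and arcs and may traverse arcs in either direction. An inner occurrence of a vertex is a *collider* if both neighboring arcs of the walk point to it. The walk is *$\mathcal{S}$-open* if its colliders are exactly the inner occurrences of vertices in $\mathcal{S}$. For distinct $X,Y\notin\mathcal{S}$, the set $\mathcal{S}$ *d-separates* $X$ and $Y$, written $X\perp Y\mid\mathcal{S}$, if no $\mathcal{S}$-open walk joins them. This is equivalent to the usual definition by paths [Studený, 1998]. Two causal graphs are *Markov equivalent* if they have the same d-separations. We use three standard facts.

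- **(F1)** $X\perp Y\mid\mathcal{S}$ holds if and only if $\mathcal{S}$ separates $X$ from $Y$ in the moral graph of the subgraph induced on the ancestors of $\mathcal{S}\cup\{X,Y\}$ [Lauritzen *et al.*, 1990]. Hence restricting $\mathcal{D}$ to an ancestral set does not change the d-separations within that set. Also, every d-separating set meets all $X$–$Y$ paths of $\mathcal{M}_{XY}$, and a minimum one can be found in polynomial time [Tian *et al.*, 1998].
- **(F2)** If $X,Y$ are non-adjacent and $X$ is not a descendant of $Y$, then $X\perp Y\mid\mathrm{pa}(Y)$ [Spirtes *et al.*, 2000].
- **(F3)** Two causal graphs are Markov equivalent if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990]. From these data, a member of the class can be built in polynomial time [Dor and Tarsi, 1992].

For non-adjacent $X,Y$, let $\mathrm{sep}_{\mathcal{D}}(X,Y)$ be the minimum size of a d-separating set. Let $\mathrm{sep}(\mathcal{G})$ be its maximum over all acyclic orientations $\mathcal{D}$ of $\mathcal{G}$ and all non-adjacent pairs.

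**The Oracle Model.** The input is a super-structure $\mathcal{G}\supseteq\underline{\mathcal{D}}$ on the $n$ variables of a hidden causal graph $\mathcal{D}$. Each variable has $B\ge2$ values. The distribution is Markov and faithful to $\mathcal{D}$, so conditional independence coincides with d-separation. A *query* asks whether $X$ and $Y$ are independent under one given assignment of $\mathcal{S}$. A *test* decides whether $X\perp Y\mid\mathcal{S}$ using at most $B^{|\mathcal{S}|}$ queries, and $|\mathcal{S}|$ is its *order*.

## 3 Tight Bounds for d-Separating Sets

We begin with the upper bound. A cut that stays away from $X$ costs at most one variable per edge.

**Lemma 1.** *Let $X,Y$ be non-adjacent in $\mathcal{D}$, where $X$ is not a descendant of $Y$. Let $\mathcal{A}$ be a vertex set of $\underline{\mathcal{D}}$ with $N[X]\subseteq\mathcal{A}$ and $Y\notin\mathcal{A}$. Then a d-separating set for $X$ and $Y$ can be obtained by picking at most one end from each edge leaving $\mathcal{A}$.*

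*Proof.* Let $\mathcal{S}$ consist of the tails of those arcs of $\mathcal{D}[\mathrm{An}(X,Y)]$ that have exactly one end in $\mathcal{A}$. None of these arcs is incident to $X$, and $Y$ is a sink of $\mathcal{D}[\mathrm{An}(X,Y)]$. Hence $X,Y\notin\mathcal{S}$.

In $\mathcal{D}[\mathrm{An}(X,Y)]$, every vertex outside $\mathcal{S}$ lies on the same side of the cut as all its children. So two vertices outside $\mathcal{S}$ that are adjacent or share a child lie on the same side. Thus $\mathcal{S}$ separates $X$ from $Y$ in $\mathcal{M}_{XY}$. As $\mathcal{S}\subseteq\mathrm{An}(X,Y)$, the lemma follows from (F1). □

The next lemma supplies such a cut. Its second case is the source of the exponent in the Main Theorem.

**Lemma 2.** *Let $k\ge2$, and let $X\neq Y$ be vertices of $\mathcal{G}$ with $\lambda(Z,Y)\le k$ for all $Z\in N[X]\setminus\{Y\}$. There is a set $\mathcal{A}\supseteq N[X]\setminus\{Y\}$ with $Y\notin\mathcal{A}$ such that the number of edges other than $XY$ leaving $\mathcal{A}$ is* (I) *at most $k(k-1)$ if $X,Y$ are non-adjacent, and* (II) *at most $(k-1)^2$ if they are adjacent.*

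*Proof.* By assumption, $N[X]\setminus\{Y\}$ can be covered by nonempty sets $\mathcal{C}$ with $Y\notin\mathcal{C}$ and $d(\mathcal{C})\le k$. Choose such a cover minimizing the sum of the sizes of its members. Counting edges gives
$$d(\mathcal{C}\setminus\mathcal{C}')+d(\mathcal{C}'\setminus\mathcal{C})\le d(\mathcal{C})+d(\mathcal{C}').$$
If two members intersected, one of them could therefore be replaced by its difference with the other, or dropped if that difference is empty. So the members are disjoint.

Call them $\mathcal{C}_0,\dots,\mathcal{C}_r$, where $X\in\mathcal{C}_0$, and let $\mathcal{A}$ be their union. By minimality, for each $i\in[r]$ there is an edge $e_i$ from $X$ to $\mathcal{C}_i$. This edge leaves both $\mathcal{C}_0$ and $\mathcal{C}_i$, but it does not leave $\mathcal{A}$.

Put $\varepsilon=1$ if $XY$ is an edge and $\varepsilon=0$ otherwise. Of the edges to be counted, at most $k-\varepsilon-r$ leave $\mathcal{C}_0$, and in particular this number is nonnegative. At most $k-1$ leave each other member. The total is at most
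$$(k-\varepsilon-r)+r(k-1)\le(k-\varepsilon)(k-1).\qquad\square$$

Our extremal examples build on the effect shown in Figure 1 of Ganian *et al.* [2024]. For $p,q\ge1$, let $\mathcal{F}_{p,q}$ have the arcs
$$X\to Z_i\to Y\quad\text{and}\quad Z_i\leftarrow W_{ij}\to Y\qquad(i\in[p],\ j\in[q-1]).$$
A d-separating set for $X$ and $Y$ must contain every $Z_i$. Because of the walk $X\to Z_i\leftarrow W_{ij}\to Y$, it must then contain every $W_{ij}$. So the only d-separating set is $\mathrm{pa}(Y)$, which consists of all $pq$ variables other than $X$ and $Y$.

**Theorem 3.** *Let $k\ge2$. If $\lambda^*(\underline{\mathcal{D}})\le k$, then $\mathrm{sep}_{\mathcal{D}}(X,Y)\le k(k-1)$ for all non-adjacent $X,Y$. Equality occurs in a causal graph with $\lambda^*(\underline{\mathcal{D}})=\lambda(\underline{\mathcal{D}})=k$.*

*Proof.* By acyclicity, we may assume that $X$ is not a descendant of $Y$. No $Z\in N[X]$ is a twin of $Y$, since $X\in N[Z]\setminus N[Y]$. Lemmas 2(I) and 1 give the bound.

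In $\mathcal{F}_{k,k-1}$, all vertices except $Y$ have degree at most $k$, and the non-adjacent vertices $X,Y$ are joined by $k$ edge-disjoint paths. Both parameters thus equal $k$, while $X,Y$ require $k(k-1)$ variables. □

For the converse, we orient a system of edge-disjoint paths so that no single variable can block many of them. The orientation comes from the following elimination step.

**Lemma 4.** *Let $\mathcal{H}$ be an acyclic digraph that is a union of $k\ge1$ directed paths, and let $h=\lceil\sqrt{2k}\rceil$. Let $\mathcal{R}$ be a set of at least two vertices such that $\underline{\mathcal{H}}[\mathcal{R}]$ is connected, and let $Y\in\mathcal{R}$. Then some $U\in\mathcal{R}\setminus\{Y\}$ is not a cut vertex of $\underline{\mathcal{H}}[\mathcal{R}]$ and has at most $h$ in-neighbors and at most $h$ out-neighbors in $\mathcal{R}$.*

*Proof.* If $\underline{\mathcal{H}}[\mathcal{R}]$ has no cut vertex, put $\mathcal{K}=\mathcal{R}$ and $C=Y$. Otherwise it has at least two end-blocks, and we choose one, with vertex set $\mathcal{K}$ and cut vertex $C$, such that $Y\notin\mathcal{K}\setminus\{C\}$. In both cases, each vertex of $\mathcal{K}\setminus\{C\}$ differs from $Y$, is not a cut vertex, and has no neighbor in $\mathcal{R}\setminus\mathcal{K}$. If $|\mathcal{K}|\le h+1$, any of these vertices will do.

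Otherwise, fix a topological order of $\mathcal{H}$ and let $U_1,\dots,U_{h+1}$ be the first vertices of $\mathcal{K}$. Each has at most $h$ in-neighbors in $\mathcal{K}$. Suppose that each $U_i\ne C$ has at least $h+1$ out-neighbors in $\mathcal{K}$. Then at least $i$ of these come after $U_{h+1}$. So at least $1+\dots+h>k$ arcs leave the initial segment of the order that ends at $U_{h+1}$. This is impossible, because each directed path leaves that segment at most once. □

**Lemma 5.** *Let $X\ne Y$ be non-adjacent in $\mathcal{G}$, and suppose that $\lambda(Z,Y)\ge k\ge1$ for some $Z\in N[X]$. Then $\mathcal{G}$ has an acyclic orientation $\mathcal{D}$ in which $X$ is a source, $Y$ is a sink, and*
$$\mathrm{sep}_{\mathcal{D}}(X,Y)\ \ge\ \frac{k}{\lceil\sqrt{2k}\rceil}\ >\ \frac{\sqrt{2k}-1}{2}.$$

*Proof.* Take $k$ edge-disjoint $Z$–$Y$ paths, and shorten each so that it starts at its last vertex in $N[X]$. This gives $k$ edge-disjoint paths from $N(X)$ to $Y$ in $\mathcal{G}-X$. Among all such systems choose one with the fewest edges, direct its paths towards $Y$, and let $\mathcal{H}$ be their union. The digraph $\mathcal{H}$ is acyclic. Indeed, deleting the arcs of a directed cycle would leave an integral flow of value $k$ from $N(X)$ to $Y$, and hence a smaller system.

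Let $h=\lceil\sqrt{2k}\rceil$. Starting with $\mathcal{R}=V(\mathcal{H})$, repeatedly delete the vertex given by Lemma 4 until only $Y$ remains. Let $U_1,\dots,U_m$ be the deleted vertices in order. List the vertices of $\mathcal{G}$ as follows: first $X$, then the other vertices outside $\mathcal{H}$, then $U_1,\dots,U_m,Y$. Obtain $\mathcal{D}$ by orienting every edge from its earlier to its later end. An edge may have different directions in $\mathcal{H}$ and $\mathcal{D}$, and below "parent" and "child" always refer to $\mathcal{D}$.

Each $U_i$ has a later neighbor in $\mathcal{H}$, so all vertices of $\mathcal{H}$ are ancestors of $Y$ in $\mathcal{D}$. Moreover, the children of any vertex of $\mathcal{H}$ include at most $h$ of its $\mathcal{H}$-in-neighbors and at most $h$ of its $\mathcal{H}$-out-neighbors.

Let $\mathcal{S}$ d-separate $X$ and $Y$, and let $\mathcal{K}$ be the component of $X$ in $\mathcal{M}_{XY}-\mathcal{S}$. Let $\mathcal{A}$ consist of the vertices of $\mathcal{K}$ and their children. Since $X$ is a source, $N(X)\subseteq\mathcal{A}$. By (F1), $Y$ is neither in $\mathcal{K}$ nor adjacent to it, so $Y\notin\mathcal{A}$.

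Consider an edge of $\underline{\mathcal{H}}$ that leaves $\mathcal{A}$ and is oriented $U\to W$ in $\mathcal{D}$. We show that $U\in\mathcal{S}$. First, $U\notin\mathcal{K}$, as otherwise both ends would lie in $\mathcal{A}$. If $U\in\mathcal{A}$, then $U$ has a parent in $\mathcal{K}$. If $W\in\mathcal{A}$, then $W$ lies in $\mathcal{K}$ or has a parent there. In every case $U$ is adjacent to $\mathcal{K}$ in $\mathcal{M}_{XY}$, so $U\in\mathcal{S}$.

Each of the $k$ paths contains an arc of $\mathcal{H}$ directed from $\mathcal{A}$ to its complement. Charge this arc to the end that is its tail in $\mathcal{D}$, which lies in $\mathcal{S}$. A vertex of $\mathcal{S}\cap\mathcal{A}$ is charged only for children that are $\mathcal{H}$-out-neighbors. A vertex of $\mathcal{S}\setminus\mathcal{A}$ is charged only for children that are $\mathcal{H}$-in-neighbors. Hence $k\le h|\mathcal{S}|$. The last inequality of the lemma follows from $h<\sqrt{2k}+1$. □

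It follows that a class of skeletons has bounded d-separating sets in all orientations exactly when $\lambda^*$ is bounded on it.

**Theorem 6.** *If $\lambda^*(\mathcal{G})=k\ge2$, then $(\sqrt{2k}-1)/2<\mathrm{sep}(\mathcal{G})\le k(k-1)$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, take a pair $Z,Y$ of non-twins with $\lambda(Z,Y)=k$. After possibly swapping their names, there is a vertex $X\in N[Z]\setminus N[Y]$. Now apply Lemma 5. □

This answers the question of Ganian *et al.* positively for all pairs other than twins, and in particular for all non-adjacent pairs. For twins the answer is negative.

**Observation 7.** *Let $\mathcal{G}$ consist of an edge and $t\ge2$ further vertices, each adjacent exactly to the two ends of that edge. Then $\lambda(\mathcal{G})=t+1$, but $\mathrm{sep}(\mathcal{G})\le2$.*

Indeed, both members of any non-adjacent pair have degree two, so (F2) applies. Finally, the lower bound in Theorem 6 is tight up to a constant factor.

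**Lemma 8.** *For every $w\ge3$, there is a graph $\mathcal{G}$ with $\lambda^*(\mathcal{G})=w^2$ and $\mathrm{sep}(\mathcal{G})\le2w+1$.*

*Proof.* Take layers $\mathcal{L}_i=\{i\}\times\mathbb{Z}_w$ for $i\in[2w]$, and join consecutive layers completely. Add a vertex $X$ adjacent to all vertices of the first $w$ layers and a vertex $Y$ adjacent to all vertices of the last $w$ layers. For $a\in[w]$ and $b\in\mathbb{Z}_w$, consider the path
$$X,\ (a,b),\ (a+1,b+a),\ \dots,\ (a+w,b+wa),\ Y.$$
Every edge of this path determines $a$, and then $b$. So these $w^2$ paths are edge-disjoint. The vertices $X,Y$ have degree $w^2$, and all others have degree at most $2w+1\le w^2$. Hence $\lambda^*(\mathcal{G})=w^2$.

Fix an acyclic orientation and a non-adjacent pair $U,W$, where $U$ is not a descendant of $W$. If $W\notin\{X,Y\}$, then (F2) gives a d-separating set of size at most $2w+1$. Otherwise, assume by symmetry that $W=Y$. Then $\mathcal{A}=\{X\}\cup\mathcal{L}_1\cup\dots\cup\mathcal{L}_{w+1}$ contains $N[U]$, and Lemma 1 gives a d-separating subset of $\mathcal{L}_{w+1}\cup\mathcal{L}_{w+2}$. □

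## 4 Limits of Constraint-Based Discovery

A large d-separating set does not by itself give an algorithmic lower bound, because tests on other pairs might reveal whether an edge is present. In our constructions this cannot happen.

**Lemma 9.** *Let $X$ be a source and $Y\ne X$ a sink of $\mathcal{D}$ that are non-adjacent, and let $\mathcal{D}'$ arise by adding the arc $X\to Y$. If $\mathcal{S}\setminus\{X,Y\}$ does not d-separate $X$ and $Y$ in $\mathcal{D}$, then $\mathcal{S}$ d-separates the same pairs in $\mathcal{D}$ and $\mathcal{D}'$.*

*Proof.* Open walks of $\mathcal{D}$ remain open in $\mathcal{D}'$. For the other direction, let $\omega$ be a shortest $(\mathcal{S}\setminus\{X,Y\})$-open walk from $X$ to $Y$ in $\mathcal{D}$. It contains $X$ and $Y$ only as its ends, so it is $\mathcal{S}$-open. Its first arc points away from $X$, and its last arc points to $Y$.

In any $\mathcal{S}$-open walk of $\mathcal{D}'$, replace each traversal of the new arc by $\omega$ or its reverse. No occurrence of $X$ or $Y$ changes its collider status. We obtain an $\mathcal{S}$-open walk of $\mathcal{D}$ with the same ends. □

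**Theorem 10.** *For all $k,B\ge2$, there is a super-structure $\mathcal{G}$ with $(k-1)^2+2$ variables and $\lambda(\mathcal{G})=k$ on which every correct deterministic algorithm for the skeleton makes, in the worst case, at least $B^{(k-1)^2}$ queries that each condition on $(k-1)^2$ variables.*

*Proof.* Let $\mathcal{D}=\mathcal{F}_{k-1,k-1}$, let $\mathcal{D}'$ be $\mathcal{D}$ with the arc $X\to Y$ added, and let $\mathcal{G}$ be the skeleton of $\mathcal{D}'$. All vertices except $Y$ have degree at most $k$, and $\lambda(X,Y)=k$. Hence $\lambda(\mathcal{G})=k$. Let $\mathcal{T}$ be the set of the $(k-1)^2$ variables other than $X,Y$.

We first choose a strictly positive distribution $p$, factorizing according to $\mathcal{D}$, under which every query is answered "dependent" unless its conditioning set d-separates its pair in $\mathcal{D}$. To see that $p$ exists, fix a pair and a set that does not d-separate it. Independence under a given assignment means that certain polynomials in the conditional probability tables vanish. Every causal graph has a faithful distribution over domains of size $B$ [Meek, 1995, Theorem 5]. So for some assignment these polynomials do not all vanish identically, and by renaming values the same holds for every assignment. The tables to be avoided thus form a finite union of sets of measure zero.

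Now view $p$ as factorizing according to $\mathcal{D}'$, and fix a value $x$ of $X$. For each assignment $t$ of $\mathcal{T}$, obtain $p_t$ by slightly changing the conditional distribution of $Y$ given $\mathcal{T}=t$ and $X=x$. Consider a query with conditioning set $\mathcal{S}$.

- If $\mathcal{S}$ does not d-separate the pair in $\mathcal{D}$, then the answer is "dependent" under both $p$ and $p_t$, provided that the change is small enough.
- If $\mathcal{S}$ d-separates the pair in $\mathcal{D}'$, then the answer is "independent" under both.
- Otherwise, Lemma 9 gives $\mathcal{S}\supseteq\mathcal{T}$. So $\mathcal{S}=\mathcal{T}$, and the pair is $\{X,Y\}$. Under $p$ the answer is always "independent", while under $p_t$ it is "dependent" exactly for the assignment $t$.

Thus $p$ is faithful to $\mathcal{D}$ and $p_t$ is faithful to $\mathcal{D}'$, yet they differ on only one query. A correct algorithm run on $p$ must ask this query for each of the $B^{(k-1)^2}$ assignments $t$. □

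Combining Lemma 9 with our converse gives a bound for each individual super-structure.

**Corollary 11.** *If $\lambda_2(\mathcal{G})=k\ge2$, then tests of order at most $(\sqrt{2k-2}-1)/2$ do not determine the skeleton of every causal graph with super-structure $\mathcal{G}$.*

*Proof.* Take $Z,Y$ at distance at most two with $\lambda(Z,Y)=k$. Let $X=Z$ if they are adjacent, and let $X$ be a common neighbor otherwise. In $\mathcal{G}-XY$, we have $Z\in N[X]$ and $\lambda(Z,Y)\ge k-1$. Orient this graph by Lemma 5. By Lemma 9, adding $X\to Y$ changes no test of the stated order. □

## 5 Utilizing the Super-Structure Optimally

In this section, neighborhoods refer to the super-structure $\mathcal{G}$. Our first algorithm refines PC$_{\text{cut}}$ and already achieves the optimal order of tests.

**Theorem 12.** *Let $k\ge2$. If $\mathcal{G}$ has $m$ edges and $\lambda_2(\mathcal{G})\le k$, then the skeleton can be found with tests of order at most $(k-1)^2$ and at most $2m(2B+1)^{(k-1)^2}$ queries. If $\lambda(\mathcal{G})\le k$, then moreover $m\le k(n-1)$.*

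*Proof.* For each ordered adjacent pair $(X,Y)$, compute a minimum edge-cut between $N[X]\setminus\{Y\}$ and $Y$ in $\mathcal{G}-XY$. By Lemma 2(II), it has $c\le(k-1)^2$ edges. Test $X\perp Y\mid\mathcal{S}$ for every $\mathcal{S}$ avoiding $X,Y$ that arises by picking at most one end from each cut edge. This takes at most $\sum_j\binom cj2^jB^j=(2B+1)^c$ queries.

Output the edges for which no test reports independence. Every edge of $\underline{\mathcal{D}}$ is output. Any other edge is discarded by Lemma 1, applied with its ends ordered so that $X$ is not a descendant of $Y$.

The bound on $m$ follows by induction on $n$, splitting the graph along a cut with at most $k$ edges. □

By Corollary 11 and Theorem 12, tests of bounded order suffice for a class of super-structures exactly when $\lambda_2$ is bounded on it. This condition is strictly weaker than bounded $\lambda$: subdividing every edge of any graph twice gives $\lambda_2\le2$.

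To reduce the base from $2B+1$ to $B$, we learn the causal graph from its sources downwards, so that large conditioning sets can be computed from the part already known. The following lemma identifies variables that can be postponed. Whenever $X\perp Y\mid\mathcal{S}$, define
$$\mathrm{Dep}(X,Y,\mathcal{S})=\{\,Z\notin\mathcal{S}\cup\{X,Y\} : X\not\perp Z\mid\mathcal{S}\ \text{ and }\ Y\not\perp Z\mid\mathcal{S}\,\}.$$
Computing this set requires no conditioning set other than $\mathcal{S}$.

**Lemma 13.** *If $X\perp Y\mid\mathcal{S}$, then $\mathrm{Dep}(X,Y,\mathcal{S})$ contains every common child of $X$ and $Y$ and is closed under taking descendants.*

*Proof.* A common child $Z$ lies outside $\mathcal{S}$, since otherwise $X\to Z\leftarrow Y$ would be $\mathcal{S}$-open. As $Z$ is adjacent to both $X$ and $Y$, it belongs to the set.

Now let $Z$ be any member of the set and let $Z'$ be a child of $Z$. Take $\mathcal{S}$-open walks from $X$ to $Z$ and from $Y$ to $Z$, and extend both by $Z\to Z'$. They remain open because $Z\notin\mathcal{S}$. If $Z'\in\{X,Y\}$, then one of them is an open walk between $X$ and $Y$. If $Z'\in\mathcal{S}$, then joining them at $Z'$ gives such a walk. Both are impossible, so the two walks show that $Z'$ belongs to the set. □

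**The algorithm PC$_{\text{anc}}$.** The algorithm maintains a set $\mathcal{P}$ of variables and a causal graph $\widehat{\mathcal{D}}$ on $\mathcal{P}$, both initially empty. Its invariant is:

> $(\ast)$ $\mathcal{P}$ is ancestral in $\mathcal{D}$, and $\widehat{\mathcal{D}}$ is Markov equivalent to $\mathcal{D}[\mathcal{P}]$.

While $\mathcal{P}\ne V(\mathcal{G})$, it performs the following round.

1. Form the *local candidates*. These are the triples $(X,Y,\mathcal{S})$ with $X\notin\mathcal{S}\cup\{Y\}$ such that $Z\in\mathcal{S}\subseteq N[Z]\cap N(Y)$ for some $Z\in N(Y)$.

2. Form the *predicted candidates*. Call a pair $(X,Y)$ of distinct variables *relevant* if $Y\notin\mathcal{P}$ and, in $\mathcal{G}$, the two are adjacent or have a common neighbor outside $\mathcal{P}$. For each relevant pair, extend $\widehat{\mathcal{D}}$ to a causal graph $\widehat{\mathcal{D}}_{XY}$: add each variable of $\{X,Y\}\setminus\mathcal{P}$ as a sink whose parents are all its neighbors in $\mathcal{P}\setminus\{X\}$. Compute a minimum d-separating set $\mathcal{S}$ for $X,Y$ in $\widehat{\mathcal{D}}_{XY}$, and form the candidate $(X,Y,\mathcal{S})$.

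3. Test every candidate with the oracle. A candidate *succeeds* if $X\perp Y\mid\mathcal{S}$. For each successful candidate, compute $\mathrm{Dep}(X,Y,\mathcal{S})$.

4. Set $\mathcal{R}:=V(\mathcal{G})\setminus\mathcal{P}$. While one of the sets computed in Step 3 contains some but not all elements of $\mathcal{R}$, remove its elements from $\mathcal{R}$.

5. Form a skeleton on $\mathcal{P}\cup\mathcal{R}$. It consists of the edges of $\widehat{\mathcal{D}}$ and of those edges of $\mathcal{G}[\mathcal{P}\cup\mathcal{R}]$ that have an end in $\mathcal{R}$ and no successful candidate in either order. As v-structures, take those of $\widehat{\mathcal{D}}$ and all $X\to Z\leftarrow Y$ where $Z\in\mathcal{R}$ and $X,Y\in\mathcal{P}$ are non-adjacent neighbors of $Z$ in this skeleton. Using (F3), replace $\widehat{\mathcal{D}}$ by a causal graph with exactly this skeleton and these v-structures. Set $\mathcal{P}:=\mathcal{P}\cup\mathcal{R}$.

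Local candidates do not depend on $\mathcal{P}$, so their tests are performed only once. The algorithm does not need to know $k$.

**Theorem 14.** *Let $k\ge3$ and $\lambda(\mathcal{G})\le k$. Then* PC$_{\text{anc}}$ *outputs a causal graph Markov equivalent to $\mathcal{D}$. It uses tests of order at most $(k-1)^2$, makes at most $6B^{(k-1)^2}n^4$ queries, and spends $2^kn^{\mathcal{O}(1)}$ time outside the tests.*

*Proof.* Consider a round at whose start $(\ast)$ holds.

**Claim 1.** Every candidate satisfies $|\mathcal{S}|\le(k-1)^2$.

Adjacent vertices $Y,Z$ of $\mathcal{G}$ have at most $k-1$ common neighbors, since $\lambda(Y,Z)\le k$. So local candidates satisfy $|\mathcal{S}|\le k\le(k-1)^2$.

For a predicted candidate, $X$ and $Y$ are non-adjacent in $\widehat{\mathcal{D}}_{XY}$, and $Y$ is a sink. Let $\mathcal{G}'$ be the skeleton of $\widehat{\mathcal{D}}_{XY}$ with the edge $XY$ added. If $XY$ is an edge of $\mathcal{G}$, then $\mathcal{G}'\subseteq\mathcal{G}$. Otherwise $X,Y$ have a common neighbor outside $V(\mathcal{G}')$, and subdividing $XY$ with it turns $\mathcal{G}'$ into a subgraph of $\mathcal{G}$. In both cases $\lambda(\mathcal{G}')\le k$. The claim follows by applying Lemma 2(II) to $\mathcal{G}'$ and Lemma 1 to $\widehat{\mathcal{D}}_{XY}$.

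**Claim 2.** If a relevant pair $(X,Y)$ is non-adjacent in $\mathcal{D}$ and all parents of $X$ and $Y$ lie in $\mathcal{P}$, then its predicted candidate succeeds.

The set $\mathcal{Q}=\mathcal{P}\cup\{X,Y\}$ is ancestral, and the variables in $\mathcal{Q}\setminus\mathcal{P}$ are sinks of $\mathcal{D}[\mathcal{Q}]$. Replacing $\mathcal{D}[\mathcal{P}]$ by $\widehat{\mathcal{D}}$ inside $\mathcal{D}[\mathcal{Q}]$ therefore gives an acyclic graph $\mathcal{D}^*$ with the same skeleton. The v-structures centered in $\mathcal{P}$ are unchanged by $(\ast)$. The others are unchanged because their centers keep their parents. So $\mathcal{D}^*$ is Markov equivalent to $\mathcal{D}[\mathcal{Q}]$.

Moreover, $\mathcal{D}^*$ is a subgraph of $\widehat{\mathcal{D}}_{XY}$, and deleting arcs preserves d-separation. The computed set thus d-separates $X,Y$ in $\mathcal{D}^*$, hence in $\mathcal{D}[\mathcal{Q}]$, and by (F1) in $\mathcal{D}$. This proves Claim 2.

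From now on, $\mathcal{R}$ denotes the set at the end of Step 4. It is nonempty. By Lemma 13, the complement of each set computed in Step 3 is ancestral. Since unions and intersections of ancestral sets are ancestral, so is $\mathcal{P}\cup\mathcal{R}$. Call a variable *bad* if it lies in $\mathcal{R}$ and is the center of a v-structure of $\mathcal{D}$ with an end in $\mathcal{R}$.

**Claim 3.** Let $(X,Y)$ be a relevant pair in $\mathcal{P}\cup\mathcal{R}$ that is non-adjacent in $\mathcal{D}$. If neither variable is bad, then some candidate for $(X,Y)$ or $(Y,X)$ succeeds.

If neither variable has a parent in $\mathcal{R}$, then Claim 2 applies. Otherwise, among those of $X,Y$ that have a parent in $\mathcal{R}$, let $W$ be the last in a topological order of $\mathcal{D}$. Let $U$ be the other member of the pair. Since $\mathcal{P}$ is ancestral, all descendants of $W$ lie outside $\mathcal{P}$, and in particular $W\in\mathcal{R}$. If $U$ were a descendant of $W$, then it would come later and also have a parent in $\mathcal{R}$. So $U$ is not a descendant of $W$.

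Let $Z\in\mathcal{R}$ be a parent of $W$. As $W$ is not bad, every other parent of $W$ is adjacent to $Z$. Hence $(U,W,\mathrm{pa}(W))$ is a local candidate, and it succeeds by (F2).

**Claim 4.** No variable is bad.

Otherwise, let $Z$ be the first bad variable in a topological order, and take a v-structure $X\to Z\leftarrow Y$ with $Y\in\mathcal{R}$. Both ends lie in $\mathcal{P}\cup\mathcal{R}$, and neither is bad. The pair $(X,Y)$ is relevant because of the common neighbor $Z$. By Claim 3, it has a successful candidate in some order. By Lemma 13, the set computed for this candidate contains $Z\in\mathcal{R}$, while by definition it excludes $Y\in\mathcal{R}$. This contradicts the termination of Step 4.

We can now verify Step 5. No candidate succeeds for an edge of $\underline{\mathcal{D}}$. By Claims 3 and 4, some candidate succeeds for every other edge of $\mathcal{G}[\mathcal{P}\cup\mathcal{R}]$ with an end in $\mathcal{R}$. So the skeleton is that of $\mathcal{D}[\mathcal{P}\cup\mathcal{R}]$.

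By $(\ast)$, the v-structures centered in $\mathcal{P}$ are those of $\widehat{\mathcal{D}}$. By Claim 4, those centered in $\mathcal{R}$ have both ends in $\mathcal{P}$. Conversely, two non-adjacent variables of $\mathcal{P}$ that are adjacent in $\mathcal{D}$ to $Z\in\mathcal{R}$ form a v-structure with $Z$, because no arc enters $\mathcal{P}$. Hence Step 5 restores $(\ast)$ for a larger set $\mathcal{P}$. After at most $n$ rounds, $\widehat{\mathcal{D}}$ is Markov equivalent to $\mathcal{D}$.

It remains to count queries. Each candidate causes at most $2n$ tests, all with its own conditioning set. There are at most $n^3$ predicted candidates over all rounds, and by Claim 1 they take at most $2n^4B^{(k-1)^2}$ queries. For fixed $X,Y,Z$, the sum of $B^{|\mathcal{S}|}$ over the local candidates is at most
$$B(B+1)^{k-1}\le 2B^{(k-1)^2}.$$
This inequality follows from $B+1\le3B/2$ if $k=3$, and from $B+1\le B^2$ if $k\ge4$. So the local candidates take at most $4n^4B^{(k-1)^2}$ queries. Finally, each round has at most $2^kn^3$ candidates and needs polynomial time per candidate outside the tests. □

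## 6 Concluding Remarks

For super-structures with edge-cuts of size at most $k$, the worst-case complexity of causal discovery in the fine-grained oracle model is $B^{(k-1)^2}$, up to a factor polynomial in $n$. For skeletons, the number of edge-disjoint paths between non-twins determines whether d-separating sets are bounded in every orientation.

Two quantitative questions remain. We do not know whether the optimal dependence on $k$ in Theorem 14 can be combined, for learning the skeleton, with the linear dependence on $n$ in Theorem 12. Also, the best constant in front of $\sqrt{k}$ in Theorem 6 lies between $1/\sqrt2$ and $2$, and we have not determined it.
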